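\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\eCE}{\epsilon\text{-}\mathrm{CE}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\round}{round}

\title{Fast calibration with two choices:\\ a proof by stacking the deck}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gupta and Ramdas (2022) consider a forecaster who names two neighboring points
of an $m$-point grid and is scored on the one nearer to the outcome. They prove
that an $\epsilon$-calibration error of at most $m/T$ can be guaranteed
deterministically on every binary sequence. Earlier proofs follow the running
error of each bin through an induction on time. We give a proof that tracks no
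error. The forecaster writes down in advance the sequence of outcomes that each
bin is to receive, and two choices suffice to enforce it. All that remains is
to round a number to the nearest integer, which gives the better bound
$m/(2T)$. We also prove the bound $m/T$ for the original algorithm in a few
lines, again without induction. Finally, we give an elementary proof of the
accompanying $\Omega(1/\sqrt T)$ lower bound for randomized point forecasts.
\end{abstract}

\section{Introduction}

A probability forecast is easiest to use when it can be taken at face value:
rain should follow about three in ten of the forecasts that put its chance at
$0.3$. This property is called calibration. When an adversary chooses the
outcomes, deterministic point forecasts cannot be calibrated \citep{oakes},
although randomized ones can \citep{fv}. \citet{gr} found that a short interval
forecast can replace the randomization, and that it also speeds up convergence.
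The purpose of this paper is to give a simpler explanation of their result.

\subsection{The two-choice game and $\epsilon$-calibration}

Fix an integer $m\ge2$ and let $\epsilon=1/(2m)$. For $i=1,\dots,m$, put
\[
l_i=\frac{i-1}{m},\qquad r_i=\frac im,\qquad M_i=l_i+\epsilon=r_i-\epsilon .
\]
Forecasts are taken from the grid $\{M_1,\dots,M_m\}$.

\begin{center}
\fbox{\parbox{0.92\textwidth}{
\textbf{The power-of-two-choices (POTC) game.} In round $t=1,2,\dots$:
\begin{itemize}
\item The forecaster offers grid points $(p_{t0},p_{t1})$ with
$0\le p_{t1}-p_{t0}\le2\epsilon$.
\item Nature sees the offer and chooses $y_t\in\{0,1\}$.
\item The scored forecast $p_t$ is $p_{t0}$ when $y_t=0$ and $p_{t1}$ when
$y_t=1$.
\end{itemize}}}
\end{center}

We say that \emph{bin $i$ receives $y_t$} if $p_t=M_i$. After $T$ rounds, let
$N_i$ be the number of outcomes in bin $i$ and let $S_i$ be their sum. The
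calibration error and the $\epsilon$-calibration error are
\[
\CE_T=\frac1T\sum_{i=1}^m|S_i-N_iM_i|,\qquad
\eCE_T=\max(\CE_T-\epsilon,0).
\]

\subsection{Earlier work and contributions}

The main result of \citet[Theorem 1]{gr} is that the forecaster can guarantee
\begin{equation}\label{eq:goal}
\eCE_T\le m/T\qquad\text{for every $T\ge1$ and every strategy of nature.}
\end{equation}
Their algorithm, POTC-Cal, adapts that of \citet{foster}. Their proof attaches
a potential to each bin, bounds its change over one round in two lemmas, and
concludes by induction.

The closest work, and the simplest earlier argument that we know, is the
analysis of One-Step-Ahead by \citet[Theorem 2]{acrs}. That forecaster uses the
grid $\{0,1/m,\dots,1\}$, records the signed bias of each bin, and offers two
neighbors between which the bias changes sign. One checks, for either outcome,
that the new error opposes the bias of the bin receiving it. An induction then
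keeps every bias in $[-1,1]$, so that $\CE_T\le(m+1)/T$. The device of finding
a crossing between neighboring bins goes back to \citet{foster}; see also
\citet{fh}.

We keep the crossing and dispense with the bias, the sign comparison and the
inductive estimate. The new observation is that \emph{the sequence of outcomes
that a bin receives can be fixed before the game starts}. Nature influences
only how much of that sequence is used. This gives \eqref{eq:goal} in the same
game, on the same grid, with half the constant (Theorem~\ref{thm:deck}).

Gupta and Ramdas state their theorem for POTC-Cal specifically, so we also
prove that exact statement, for every way of breaking ties
(Theorem~\ref{thm:potc}). Here it is enough to look at the last $1$ and the
last $0$ in each bin. Lastly, Theorem~\ref{thm:lower} recovers their lower
bound for point forecasts without approachability theory. The three proofs are
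independent of one another and use no result from the calibration literature.

\begin{remark}[Outcomes in an interval]
Gupta and Ramdas extend their guarantee to outcomes in $[0,1]$. The proof of
Theorem~\ref{thm:potc} covers this extension too; see
Appendix~\ref{app:bounded}.
\end{remark}

\textbf{Organization.} Section~\ref{sec:motivation} describes the idea and its
sources. Section~\ref{sec:main} proves the upper bounds, and
Section~\ref{sec:lower} the lower bound. Section~\ref{sec:summary} closes with
two questions.

\section{Motivation for stacking the deck}\label{sec:motivation}

Nature chooses the outcomes, but the forecaster decides where they go: an offer
names one bin to take a $0$ and one to take a $1$. Suppose that each bin holds
a deck of cards marked $0$ or $1$, whose top card shows the outcome it wants
next. If a bin that wants $0$ sits just to the left of a bin that wants $1$,
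the forecaster can offer this pair, and either move of nature grants a wish.

The decks are borrowed from the theory of random walks. \citet{wilson}
represents a walk by stacks of instructions placed at the vertices.
\citet[Section 1.6]{hp} fill such stacks with low-discrepancy sequences, and
obtain errors of order $1/n$ in place of $1/\sqrt n$. Our particular decks are
the classical mechanical words \citep{mh}. We are not aware of an earlier use
of these objects to prescribe the contents of calibration bins.

\section{Main results: the forecaster and the proofs}\label{sec:main}

\subsection{The forecasting rule}

Write $\round(x)=\lfloor x+1/2\rfloor$, and let
\[
q_i=\frac{i-1}{m-1}\in[l_i,r_i],\qquad i=1,\dots,m.
\]
Deck $i$ is the infinite sequence of cards whose first $n$ values add up to
$\round(nq_i)$, for every $n\ge0$. Each card is $0$ or $1$, because
$0\le q_i\le1$.

\begin{center}
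\fbox{\parbox{0.92\textwidth}{
\textbf{Deck-Cal.} In each round:
\begin{itemize}
\item Offer $(M_i,M_{i+1})$, for any $i$ such that the top cards of decks $i$
and $i+1$ are $0$ and $1$ respectively.
\item Discard the top card of the bin that receives the outcome.
\end{itemize}}}
\end{center}

For example, when $m=4$ the decks repeat the blocks $000$, $010$, $101$ and
$111$. The top cards start as $0,0,1,1$, so the first offer is $(M_2,M_3)$.
They become $0,1,1,1$ if $y_1=0$, and $0,0,0,1$ if $y_1=1$.

\subsection{Analysis of Deck-Cal}

\begin{theorem}\label{thm:deck}
Deck-Cal always has a move. For every strategy of nature and every $T\ge1$, it
achieves $\eCE_T\le m/(2T)$.
\end{theorem}

\begin{proof}
Deck $1$ contains only zeros and deck $m$ only ones, so some neighboring decks
always show $0$ and $1$, in that order. Whichever outcome nature picks, it goes
to the bin whose top card equals it. Hence the outcomes in bin $i$ are exactly
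the first $N_i$ cards of deck $i$, and $S_i=\round(N_iq_i)$. Since
$|q_i-M_i|\le\epsilon$,
\[
|S_i-N_iM_i|\le\tfrac12+\epsilon N_i .
\]
Summing over $i$ gives $T\cdot\CE_T\le m/2+\epsilon T$.
\end{proof}

\begin{remark}[Comparison with One-Step-Ahead]
On the grid $\{0,1/m,\dots,1\}$ of \citet{acrs}, give the point $j/m$ the deck
with partial sums $\round(nj/m)$. Rounding is then the only error, and it
vanishes in the two end bins. The proof above gives $\CE_T\le(m-1)/(2T)$ in
place of $(m+1)/T$.

The two algorithms are related, since deck $i$ of Deck-Cal shows $1$ exactly
when $S_i-N_iq_i\le q_i-1/2$. But the proof never needs such a description. The
identity between cards and outcomes holds for \emph{arbitrary} binary sequences
in decks $2,\dots,m-1$, and it involves no arithmetic.
\end{remark}

\subsection{Analysis of the original algorithm}

Call a nonempty bin $i$ \emph{high} if the mean of its outcomes exceeds $r_i$,
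and \emph{low} if that mean is below $l_i$. An empty bin is neither. In this
language, POTC-Cal is the following rule.
\begin{itemize}
\item[(A)] If some bin $i$ is neither high nor low, offer $(M_i,M_i)$ for any
such $i$. In the first round, take $i=1$.
\item[(B)] Otherwise, offer $(M_i,M_{i+1})$ for any $i$ such that bin $i$ is
high and bin $i+1$ is low.
\end{itemize}
The rule always has a move. Bin $1$ is never low and bin $m$ is never high, so
when (A) fails the row of bins begins high and ends low.

\begin{theorem}[Theorem 1 of \citealp{gr}]\label{thm:potc}
For every strategy of nature and every $T\ge1$, POTC-Cal achieves
$\eCE_T\le m/T$.
\end{theorem}

\begin{proof}
A high bin never receives a $1$, and a low bin never receives a $0$. Just
before its last $1$ arrived, bin $i$ held $S_i-1$ ones among at most $N_i$
outcomes and was not high. Just before its last $0$ arrived, it held
$N_i-S_i-1$ zeros and was not low. Therefore
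\[
S_i-1\le r_iN_i,\qquad N_i-S_i-1\le(1-l_i)N_i ,
\]
and each inequality is trivial if the outcome in question never arrived.
Together they say that $|S_i-N_iM_i|\le1+\epsilon N_i$. Summing over $i$ gives
$T\cdot\CE_T\le m+\epsilon T$.
\end{proof}

Looking at the last arrival is a familiar step in load balancing, as in the
analysis of list scheduling by \citet{graham}.

\section{An elementary $\Omega(1/\sqrt T)$ lower bound for point forecasts}
\label{sec:lower}

In the classical game, the forecaster draws a single grid point $p_t$ at
random. Nature knows the past and the distribution of $p_t$, but not the draw.
\citet[Theorem 3]{gr} show that nature can force
$\E[\eCE_T]=\Omega(1/\sqrt T)$, by checking the hypotheses of a theorem of
\citet{mp}. In fact, tossing one fixed coin is enough.

\subsection{Statement and proof}

\begin{theorem}\label{thm:lower}
Let $\theta=\lfloor m/2\rfloor/m$. Suppose that each $y_t$ is
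Bernoulli$(\theta)$, independently of the past and of $p_t$. Then every
forecaster on the grid has $\E[\eCE_T]\ge1/(20\sqrt T)$ for all $T\ge1$.
\end{theorem}

\begin{proof}
Every grid point is at distance at least $\epsilon$ from $\theta$. Put
$s_t=\operatorname{sign}(p_t-\theta)$, $\xi_t=s_t(\theta-y_t)$ and
$Z_t=\xi_1+\dots+\xi_t$. Since $s_t$ is constant within each bin,
\begin{equation}\label{eq:walk}
T\cdot\CE_T\ \ge\ \sum_{t=1}^Ts_t(p_t-y_t)
\ =\ \sum_{t=1}^T|p_t-\theta|+Z_T\ \ge\ \epsilon T+Z_T .
\end{equation}

The rest is the standard fourth-moment estimate. Given the past and $p_t$, the
variable $\xi_t\in[-1,1]$ has mean zero and variance
$\sigma^2=\theta(1-\theta)\in[2/9,1/4]$. Thus $\E Z_t=0$ and
$\E Z_t^2=\sigma^2t$. We have
\[
(z+\xi)^4\le z^4+4z^3\xi+8z^2\xi^2+3\xi^4,
\]
because the difference of the two sides is $2\xi^2(z-\xi)^2$. It follows that
\[
\E Z_t^4-\E Z_{t-1}^4\le8\sigma^4(t-1)+3\sigma^2\le t,
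\]
and so $\E Z_T^4\le T^2$. By H\"older's inequality,
\[
\E|Z_T|\ge\frac{(\E Z_T^2)^{3/2}}{(\E Z_T^4)^{1/2}}
\ge\sigma^3\sqrt T\ge\frac{\sqrt T}{10}.
\]
Now \eqref{eq:walk} and $\E Z_T=0$ give
$T\,\E[\eCE_T]\ge\E\max(Z_T,0)=\frac12\E|Z_T|\ge\sqrt T/20$.
\end{proof}

\subsection{Relation to earlier lower bounds}

A coin whose bias lies midway between two grid points is used by
\citet[Section 5]{fh} and by \citet[Section 4.3]{gr} to show that the slack
$\epsilon$ cannot be reduced. Inequality~\eqref{eq:walk} shows that the
fluctuations of such a coin also determine the rate.

\citet[Section 4.6 and Appendix B]{gr} conjecture that one of their forecasters
achieves $\E[\eCE_T]=O(\mathrm{poly}(\log T)/T)$ against any fixed coin. By
Theorem~\ref{thm:lower}, this fails for the coin of bias $\theta$. There is no
conflict with their bound of that order on $\E[\CE_T]-\epsilon$, because $Z_T$
has mean zero and contributes only once the positive part is taken.

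\section{Summary}\label{sec:summary}

With two neighboring forecasts, a forecaster can prescribe the outcomes that
every interior bin receives, provided that the first bin takes only zeros and
the last only ones. Calibration at rate $1/T$ follows by prescribing evenly
spaced ones. We leave two questions open: what is the best dependence on $m$ in
\eqref{eq:goal}, and how far does the deck argument extend to more than two
outcomes?

\begin{thebibliography}{99}

\bibitem[Arunachaleswaran et~al.(2024)]{acrs}
E.~R. Arunachaleswaran, N.~Collina, A.~Roth, and M.~Shi.
An elementary predictor obtaining $2\sqrt T+1$ distance to calibration.
arXiv:2402.11410, 2024.

\bibitem[Foster(1999)]{foster}
D.~P. Foster. A proof of calibration via Blackwell's approachability theorem.
\emph{Games and Economic Behavior}, 29, 1999.

\bibitem[Foster and Hart(2021)]{fh}
D.~P. Foster and S.~Hart. Forecast hedging and calibration.
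\emph{Journal of Political Economy}, 129, 2021. arXiv:2210.07169.

\bibitem[Foster and Vohra(1998)]{fv}
D.~P. Foster and R.~V. Vohra. Asymptotic calibration.
\emph{Biometrika}, 85, 1998.

\bibitem[Graham(1966)]{graham}
R.~L. Graham. Bounds for certain multiprocessing anomalies.
\emph{Bell System Technical Journal}, 45, 1966.

\bibitem[Gupta and Ramdas(2022)]{gr}
C.~Gupta and A.~Ramdas. Faster online calibration without randomization:
interval forecasts and the power of two choices.
\emph{Conference on Learning Theory}, PMLR 178:4283--4309, 2022.
Numbering follows arXiv:2204.13087.

\bibitem[Holroyd and Propp(2010)]{hp}
A.~E. Holroyd and J.~Propp. Rotor walks and Markov chains.
In \emph{Algorithmic Probability and Combinatorics}, 2010. arXiv:0904.4507.

\bibitem[Mannor and Perchet(2013)]{mp}
S.~Mannor and V.~Perchet. Approachability, fast and slow.
\emph{Conference on Learning Theory}, 2013.

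\bibitem[Morse and Hedlund(1940)]{mh}
M.~Morse and G.~A. Hedlund. Symbolic dynamics II. Sturmian trajectories.
\emph{American Journal of Mathematics}, 62, 1940.

\bibitem[Oakes(1985)]{oakes}
D.~Oakes. Self-calibrating priors do not exist.
\emph{Journal of the American Statistical Association}, 80, 1985.

\bibitem[Wilson(1996)]{wilson}
D.~B. Wilson. Generating random spanning trees more quickly than the cover
time. \emph{ACM Symposium on Theory of Computing}, 1996.

\end{thebibliography}

\appendix
\section{Extension of Theorem~\ref{thm:potc} to bounded outcomes}
\label{app:bounded}

For $y_t\in[0,1]$, \citet[Appendix C]{gr} keep rules (A) and (B). After an
offer $(M_i,M_{i+1})$, the outcome goes to bin $i$ if $y_t\le r_i$ and to bin
$i+1$ otherwise. Thus bin $i$ receives nothing above $r_i$ while it is high,
and nothing below $l_i$ while it is low.

Write $S_i-r_iN_i=\sum(y_t-r_i)$, where the sum runs over the outcomes in bin
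$i$ in order of arrival. If no term is positive, the sum is at most $0$.
Otherwise, consider the last positive term, which is at most $1$. The earlier
terms add up to at most $0$, because the bin was not high at that moment, and
every later term is at most $0$. Hence $S_i-r_iN_i\le1$. The same argument
applied to $\sum(l_i-y_t)$ gives $l_iN_i-S_i\le1$. So
$|S_i-N_iM_i|\le1+\epsilon N_i$ for every $i$, and $\eCE_T\le m/T$.

\end{document}
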